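\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\qm}{q_{\max}}
\newcommand{\tu}{\tilde u}
\newcommand{\trho}{\tilde\rho}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sech}{sech}

\title{Shattering Forces a Gap in the Parisi Measure and an Eventual Discontinuous Transition in Zero-Field Mixed $p$-Spin Glasses}
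\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider Ising and spherical mixed $p$-spin models without external field. We prove that if the Franz--Parisi potential increases on an interval at one inverse temperature below the critical value $\beta_c$, then this interval is disjoint from the support of the Parisi measure at every temperature. As a consequence, shattering in the sense of Auffinger, El Alaoui and Sellke at some $\beta<\beta_c$ is always followed by a discontinuous transition at a finite $\beta_*\ge\beta_c$, even when the transition at $\beta_c$ is continuous. We also show that the gap opened by a discontinuous transition at $\beta_c$ remains a gap at all lower temperatures.
\end{abstract}

\section{Introduction and main results}

In the random first-order picture of the glass transition \cite{KT87}, a system under cooling first shatters into exponentially many clusters and later condenses onto a few of them, at which point the largest overlap jumps. Auffinger, El Alaoui and Sellke \cite{AES25} proved one link between these two events: under a genericity condition, a jump at the critical inverse temperature $\beta_c$ is preceded by shattering. They also found a spherical model which meets the dynamical criterion for shattering although its transition at $\beta_c$ is continuous. We ask what becomes of such a model on further cooling. Can a system shatter and then reach zero temperature without any discontinuous transition? We show that it cannot. The jump may be postponed beyond $\beta_c$, but it always occurs, and it crosses the very overlaps at which shattering was observed.

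Let $\Sigma_N$ be the hypercube $\{-1,+1\}^N$ or the sphere of radius $\sqrt N$ in $\R^N$, with uniform probability measure $\mu_0$. The mixed $p$-spin Hamiltonian $H_N$ is the centered Gaussian process on $\Sigma_N$ with
\[
\E H_N(\bs)H_N(\bs')=N\xi\big(\langle\bs,\bs'\rangle/N\big)\,,\qquad \xi(x)=\sum_{k\ge2}\gamma_k^2x^k\,.
\]
Throughout, $\xi(1)=1$ and the series has radius of convergence larger than one. Odd terms are allowed. We write $\de\mu_\beta\propto e^{\beta H_N}\de\mu_0$ for the Gibbs measure, and set
\[
F(\beta,h)=\lim_{N\to\infty}\frac1N\E\log\int e^{\beta H_N(\bs)+h\langle\one,\bs\rangle}\de\mu_0(\bs)\,,\qquad F(\beta)=F(\beta,0)\,.
\]
The field $h$ is only an auxiliary parameter, and our results concern $h=0$. Let $\zeta_\beta$ be the Parisi measure at $(\beta,0)$ and let $\qm(\beta)=\max\supp(\zeta_\beta)$. The critical value $\beta_c\in(0,\infty)$ is characterized by the property that $\zeta_\beta=\delta_0$ exactly when $\beta\le\beta_c$.

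\begin{definition}\label{def:disc}
The mixture $\xi$ has a \textbf{discontinuous transition at} $\beta_*$ if
$\liminf_{\beta\downarrow\beta_*}\qm(\beta)>\qm(\beta_*)$.
\end{definition}

The case $\beta_*=\beta_c$ is the one studied in \cite{AES25}. For $\beta<\beta_c$, the Franz--Parisi (FP) potential \cite{FP95} is the free energy at a prescribed overlap with a sample $\bs_0\sim\mu_\beta$:
\[
F_\beta(q)=\lim_{\varepsilon\downarrow0}\lim_{N\to\infty}\frac1N\E\log\int\one\big\{|\langle\bs,\bs_0\rangle/N-q|\le\varepsilon\big\}\,e^{\beta H_N(\bs)}\de\mu_0(\bs)\,.
\]

\begin{definition}[\cite{AES25}]\label{def:shat}
The mixture $\xi$ exhibits \textbf{shattering} at $\beta<\beta_c$ if $F_\beta(0)=F(\beta)$, $F_\beta<F(\beta)$ on $(0,1)$, and $F_\beta$ is strictly increasing on some interval $[q_1,q_2]$ with $0<q_1<q_2<1$.
\end{definition}

The first two requirements hold for every $\beta<\beta_c$ \cite{AES25}, so only the third is at issue. Our main result holds on both the hypercube and the sphere, with no genericity condition on $\xi$.

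\begin{theorem}\label{thm:main}
Let $0<\beta_0<\beta_c$ and $0<q_1<q_2<1$, and suppose that $F_{\beta_0}$ is nondecreasing on $[q_1,q_2]$. Then:
\begin{enumerate}
\item $\supp(\zeta_\beta)\cap[q_1,q_2]=\emptyset$ for every $\beta>0$.
\item There is $\beta_*\in[\beta_c,\infty)$ such that $\qm(\beta_*)<q_1$, while $\qm(\beta)>q_2$ for all $\beta>\beta_*$. Moreover $\zeta_\beta([q_2,1])\to0$ as $\beta\downarrow\beta_*$.
\end{enumerate}
In particular, a mixture which exhibits shattering at some $\beta_0<\beta_c$ has a discontinuous transition at some finite $\beta_*\ge\beta_c$.
\end{theorem}

Thus at $\beta_*$ a piece of the support is born at a positive distance from the rest, with vanishing weight, as expected of a random first-order transition. The theorem rests on an explicit restriction on the overlaps that a Parisi measure can charge. For $\theta\ge0$ and $Z\sim N(0,1)$ let
\[
\psi(\theta)=\frac{\theta}{1+\theta}\quad\text{(sphere)}\,,\qquad\qquad
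\psi(\theta)=\E\tanh\big(\theta+\sqrt\theta Z\big)\quad\text{(hypercube)}\,.
\]
In both cases $\psi$ is an increasing bijection from $[0,\infty)$ to $[0,1)$ with $\psi'(0)=1$. Define
\[
J(q)=\int_0^q\psi^{-1}(s)\,\de s\,,\qquad \kappa(q)=\frac{J(q)}{\xi(q)}\,,\qquad q\in(0,1)\,,
\]
and extend $\kappa$ continuously by $\kappa(0)=1/\xi''(0)\in(0,\infty]$. On the sphere $J(q)=-q-\log(1-q)$. Neither $J$ nor $\kappa$ depends on the temperature.

\begin{theorem}\label{thm:support}
For every $\beta>0$, each nonzero $q\in\supp(\zeta_\beta)$ satisfies $q<1$, $\kappa(q)\le\beta^2$, and
\begin{align}
\kappa(q)&<\kappa(s)\quad\text{for all }s\in(q,1)\,,\label{eq:record}\\
\frac{\xi''(q)}{\xi'(q)}&\le\frac{J''(q)}{J'(q)}\,.\label{eq:slope}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:first}
The function $\kappa$ has a largest minimizer $q_c\in[0,1)$, and $\kappa(q_c)=\beta_c^2$. Furthermore
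\[
\lim_{\beta\downarrow\beta_c}\qm(\beta)=q_c\,,\qquad\text{and}\qquad \supp(\zeta_\beta)\cap(0,q_c)=\emptyset\quad\text{for every }\beta>0\,.
\]
\end{corollary}

So the transition at $\beta_c$ is discontinuous exactly when $q_c>0$, including in the borderline case $\beta_c^2\xi''(0)=1$. The whole interval skipped at $\beta_c$ then stays empty at all temperatures, and no larger interval $(0,q)$ has this property. The formula for $\beta_c$ itself is a form of the known criterion for replica symmetry; see \cite{Tal06a} for the sphere and \cite{Che17,Che19} for the hypercube.

Finally, one cannot take $\beta_*=\beta_c$ in Theorem~\ref{thm:main}. The following is an Ising counterpart of the example in \cite{AES25}.

\begin{proposition}\label{prop:example}
On the hypercube let $\xi(x)=\frac34x^2+\frac14x^p$ with $p\ge3$. Then $\beta_c^2=2/3$ and $q_c=0$. For each $\beta_0\in(0,\beta_c)$ and all sufficiently large $p$, the mixture exhibits shattering at $\beta_0$. It then has a continuous transition at $\beta_c$ and a discontinuous one at some finite $\beta_*>\beta_c$.
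\end{proposition}

The main step is Proposition~\ref{prop:compare}. On the hypercube it says that if $\Gamma(\tau)$ is the second moment of the magnetization along the zero-field Parisi diffusion of an arbitrary measure, at the time when the driving noise has variance $\tau$, then $\psi^{-1}(\Gamma(\tau))/\tau$ is nondecreasing. This ratio is constant for the measure $\delta_0$. We prove the monotonicity through a sharp lower bound on a Rayleigh quotient. The spherical analogue is elementary.

\paragraph{Earlier work.}
Rigorous results on shattering in pure models include \cite{BJ24,AMS25,GJK23}. As for gaps in Ising Parisi measures, Auffinger and Chen \cite{AC15a} showed that no mass lies where $q>0$ and $\beta^2\xi''(q)<1$, a region which disappears as $\beta\to\infty$. An overlap gap at zero temperature for even pure models with $p\ge4$ was proved in \cite{CGPR19}. Zhou \cite{Zho24,Zho26} determined the phase diagram of the pure Ising models with $p\ge3$, including the limit of $\qm$ at $\beta_c$, and Lopatto \cite{Lop26} proved that the Sherrington--Kirkpatrick model has no gap at any temperature. Transitions between glassy phases of spherical $2+p$ models were described by Crisanti and Leuzzi \cite{CL04}. Aronow and Lopatto \cite{AL26a} constructed Ising mixtures in which a new atom appears as the coefficient of a high-degree term increases. To our knowledge, no previous result deduces a gap or a transition at low temperature from the FP potential at high temperature. Our argument on the hypercube uses three shape inequalities from \cite{Lop26}, recalled in Lemma~\ref{lem:shape}. There they help to rule out gaps, whereas here they help to produce them.

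\begin{remark}\label{rem:dyn}
By \eqref{eq:record}, a nonzero support point satisfies $\kappa'(q)\ge0$, which means that
\begin{equation}\label{eq:dyn}
J'(q)/\xi'(q)\ge\kappa(q)\ge\beta_c^2\,.
\end{equation}
Together with Lemma~\ref{lem:jump}, this gives both conclusions of Theorem~\ref{thm:main} for any interval $[q_1,q_2]\subset(0,1)$ on which $\psi(\beta_c^2\xi'(q))>q$. On the sphere this condition reads $\beta_c^2\xi'(q)(1-q)>q$, which is the dynamical criterion of \cite[Section 5]{AES25}. Hence spherical examples of the kind given there also have a discontinuous transition.
\end{remark}

\begin{remark}
For even Ising mixtures with $\sum_k2^k\gamma_k^2<\infty$, the disorder-averaged law of the absolute overlap converges to $\zeta_\beta$ \cite[Theorem 1.2]{AL26b}, so our gaps are gaps of the limiting overlap distribution. We do not prove that $\qm$ is monotone in $\beta$. The value $\beta_*$ is the last inverse temperature at which $\qm$ lies below the gap.
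\end{remark}

\section{Technical Preliminaries}\label{sec:prelim}

Fix $\beta>0$ and write $g=\beta^2\xi'$. The Parisi formula \cite{Tal06a,Tal06b,Che13,Pan14} expresses $F(\beta,h)$ as the minimum of a functional $\mathsf P(\zeta;h)$ over probability measures $\zeta$ on $[0,1]$. The minimizer is unique \cite{Tal06a,AC15b} and depends weakly continuously on $\beta$; see also \cite[Proposition 2.2]{AES25}.

\paragraph{The Parisi formula on the sphere.}
Here $\hat q=\max\supp(\zeta)<1$. With $\phi(t)=\int_t^1\zeta([0,s])\,\de s$,
\[
\mathsf P(\zeta;h)=\frac12\Big(h^2\phi(0)+\int_0^1g(t)\,\zeta([0,t])\,\de t+\int_0^{\hat q}\frac{\de t}{\phi(t)}+\log(1-\hat q)\Big)\,.
\]
Define $J_\zeta$ on $[0,1)$ by $J_\zeta(0)=J_\zeta'(0)=0$ and $J_\zeta''=\phi^{-2}$. By \cite[Proposition 2.1]{Tal06a}, the minimizer $\zeta$ is supported on the maximizers over $[0,1)$ of
\begin{equation}\label{eq:opt-sph}
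q\mapsto h^2q+\beta^2\xi(q)-J_\zeta(q)\,.
\end{equation}

\paragraph{The Parisi formula on the hypercube.}
We use $\tau=g(q)$ as the time variable. Let $T=g(1)$, and let $m(\tau)=\zeta([0,g^{-1}(\tau)])$ for $\tau<T$ and $m(\tau)=1$ for $\tau\ge T$. Let $\Phi$ solve
\[
\partial_\tau\Phi=-\tfrac12\big(\Phi_{xx}+m\,\Phi_x^2\big)\,,\qquad \Phi(\tau,x)=\log\cosh x+\tfrac12(T-\tau)\quad\text{for }\tau\ge T\,.
\]
Then $\mathsf P(\zeta;h)=\Phi(0,h)-\frac12\int_0^1t\,g'(t)\,\zeta([0,t])\,\de t$. Put $u=\Phi_x$ and
\[
\de X_\tau=m(\tau)\,u(\tau,X_\tau)\,\de\tau+\de B_\tau\,,\quad X_0=h\,,\qquad\quad \Gamma(\tau)=\E\,u(\tau,X_\tau)^2\,,
\]
where $B$ is a Brownian motion. We use the following standard facts \cite{AC15a,AC15b,JT16}. The function $u$ is odd in $x$, it is bounded and continuous along with all its $x$-derivatives, $u_x>0$, and $u(\tau,\cdot)=\tanh$ whenever $m(\tau)=1$. The value $\Gamma(\tau)$ is weakly continuous in $\zeta$. Along the diffusion,
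\begin{equation}\label{eq:ito}
\de u=u_x\,\de B\,,\qquad \de u_x=-m\,u_x^2\,\de\tau+u_{xx}\,\de B\,.
\end{equation}
Consequently
\begin{equation}\label{eq:gamma}
\Gamma'(\tau)=\E\,u_x(\tau,X_\tau)^2=\Gamma'(0)+\int_0^\tau\E\big[u_{xx}^2-2m\,u_x^3\big](s,X_s)\,\de s\,.
\end{equation}
By \eqref{eq:ito}, $u_x+u^2$ is a submartingale from any starting point, and it equals $1$ from time $T$ on. Thus $u_x\le1-u^2$, which gives
\begin{equation}\label{eq:tanh}
0\le u(\tau,x)\le\tanh x\qquad\text{for }x\ge0\,.
\end{equation}
By the first-order optimality condition \cite{Che17,JT17}, the minimizer $\zeta$ is supported on the maximizers over $[0,1]$ of
\begin{equation}\label{eq:opt-is}
D(q)=\int_0^qg'(t)\big(\Gamma(g(t))-t\big)\,\de t\,.
\end{equation}
Since $\Gamma(T)<1$, the point $1$ is not a maximizer, and every nonzero maximizer satisfies $\Gamma(g(q))=q$.

Now let $h=0$. Then $\Gamma(0)=0$, $\Gamma'>0$, and $\Gamma'=\E(1-u^2)^2\ge(1-\Gamma)^2$ wherever $m=1$. So $\Gamma$ is a $C^1$ diffeomorphism from $[0,\infty)$ to $[0,1)$, and we define
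\[
J_\zeta(q)=\int_0^q\Gamma^{-1}(s)\,\de s\,,\qquad q\in[0,1)\,.
\]
For $\zeta=\delta_0$ the law of $X_\theta$ is the symmetrization of $N(\theta,\theta)$, whose density is
\[
\nu_\theta(x)=(2\pi\theta)^{-1/2}\cosh(x)\,e^{-\theta/2-x^2/(2\theta)}\,.
\]
Pairing $x$ with $-x$ shows that, for $Y\sim N(\theta,\theta)$ and any bounded odd function $w$,
\begin{equation}\label{eq:nishi}
\E\,w(Y)=\E\,w(Y)\tanh Y\,.
\end{equation}
Taking $w=\tanh$ we see that $\Gamma=\psi$ when $\zeta=\delta_0$. Hence
\begin{equation}\label{eq:psi}
\psi(\theta)=\int\tanh^2(x)\,\nu_\theta(x)\,\de x\,,\qquad\psi'(\theta)=\int\sech^4(x)\,\nu_\theta(x)\,\de x\,.
\end{equation}

\paragraph{A common form of the optimality condition.}
In both geometries $J_\zeta$ is $C^2$ on $[0,1)$ and $J_{\delta_0}=J$.

\begin{lemma}\label{lem:opt}
Let $\zeta=\zeta_\beta$. Every point of $\supp(\zeta)$ lies in $[0,1)$ and maximizes $f=\beta^2\xi-J_\zeta$ over $[0,1)$.
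\end{lemma}

\begin{proof}
On the sphere this is \eqref{eq:opt-sph}. On the hypercube, Young's inequality gives
\[
D(q)=\beta^2\xi(q)-q\,g(q)+\int_0^{g(q)}\Gamma(\tau)\,\de\tau\ge f(q)\,,
\]
with equality if $\Gamma(g(q))=q$. This equation holds at $0$ and at every nonzero support point. So $f(q)=\max D\ge\sup f$ on the support.
\end{proof}

We will also need a concavity property of $\psi$.

\begin{lemma}\label{lem:psi}
The function $s\mapsto\log\psi(e^s)$ is concave. Hence $\cE(\theta)=\theta\psi'(\theta)/\psi(\theta)$ is nonincreasing, and $s\mapsto\log J'(e^s)$ is convex on $(-\infty,0)$.
\end{lemma}

\begin{proof}
On the sphere $\cE(\theta)=1/(1+\theta)$. On the hypercube, substituting $x=e^y$ in \eqref{eq:psi} gives
\[
e^s\psi'(e^s)=\sqrt{2/\pi}\int_\R\exp\Big(\frac s2-\frac{e^s}2+y-3\log\cosh(e^y)-\frac{e^{2y-s}}2\Big)\de y\,.
\]
The exponent is jointly concave in $(s,y)$. By Pr\'ekopa's theorem \cite{Pre73} the left side is log-concave in $s$, and so is its integral $\psi(e^s)$ over $(-\infty,s]$. Finally, $\log J'(e^s)$ is the inverse of the increasing concave function $\log\psi(e^s)$.
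\end{proof}

\section{Proof of Theorem~\ref{thm:support}}\label{sec:support}

The following comparison holds for every measure $\zeta$, optimal or not.

\begin{proposition}\label{prop:compare}
The ratio $\omega=J_\zeta'/J'$ is nonincreasing on $(0,1)$ and satisfies $\omega\ge1$. If $\zeta\ne\delta_0$, then $\omega$ is not constant on any interval $(0,\varepsilon)$.
\end{proposition}

\begin{proof}[Proof on the sphere]
The quantity $\phi(t)/(1-t)$ is the average of $\zeta([0,\cdot])$ over $[t,1]$, so it is nondecreasing and at most $1$. Thus $J_\zeta''/J''=((1-t)/\phi(t))^2$ is nonincreasing and at least $1$. The same holds for $\omega(q)$, which is its average over $(0,q)$ with weight $J''$. If $\omega$ is constant near $0$, then $\phi(t)=(1-t)\phi(0)$ near $0$. Differentiating at $0$ gives $\zeta(\{0\})=\int_0^1\zeta([0,t])\,\de t$, and since $\hat q<1$ this forces $\zeta=\delta_0$.
\end{proof}

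The proof on the hypercube is given in Section~\ref{sec:compare}. We first derive the consequences.

\begin{proof}[Proof of Theorem~\ref{thm:support}]
Let $\zeta=\zeta_\beta$. It differs from $\delta_0$, since its support contains $q>0$. The ratio $J_\zeta(s)/J(s)$ is the average of $\omega$ over $(0,s)$ with weight $J'$. By Proposition~\ref{prop:compare} it is strictly larger than $\omega(s)\ge1$. Its derivative $(J'/J)(\omega-J_\zeta/J)$ is therefore negative. By Lemma~\ref{lem:opt} we have $q<1$ and $d:=f(q)=\max f\ge f(0)=0$. Hence
\[
\frac{\beta^2}{\kappa(s)}\le\frac{J_\zeta(s)+d}{J(s)}\quad\text{for all }s\in(0,1)\,,\qquad\text{with equality at }s=q\,.
\]
The right side is at least $1$ and strictly decreasing. This proves $\kappa(q)\le\beta^2$ and \eqref{eq:record}. Next, $f'(q)=0$ and $f''(q)\le0$, so
\[
\frac{\xi''(q)}{\xi'(q)}\le\frac{J_\zeta''(q)}{J_\zeta'(q)}\le\frac{J''(q)}{J'(q)}\,,
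\]
where the second inequality is $\omega'(q)\le0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:first}]
We have $J'(q)\to\infty$ as $q\uparrow1$, and $J(q)\le J(s)+(1-s)J'(q)$ for $s<q$. Thus $J/J'\to0$ at $1$, and $\kappa$ is strictly increasing near $1$. Its minimizers therefore form a nonempty compact subset of $[0,1)$.

Lemma~\ref{lem:opt} at $\beta=\beta_c$ gives $\beta_c^2\xi\le J$, so $\beta_c^2\le\min\kappa$. For $\beta>\beta_c$ we have $\qm(\beta)>0$, and so $\kappa(\qm(\beta))\le\beta^2$. It follows that $\min\kappa=\beta_c^2$, and that $\limsup_{\beta\downarrow\beta_c}\qm(\beta)\le q_c$. A point $q\in(0,q_c)$ violates \eqref{eq:record} with $s=q_c$, so it is never in the support. In particular $\qm(\beta)\ge q_c$ for all $\beta>\beta_c$.
\end{proof}

The next lemma turns a permanent gap into a jump.

\begin{lemma}\label{lem:jump}
If $[q_1,q_2]\subset(0,1)$ is disjoint from $\supp(\zeta_\beta)$ for all $\beta$, then the second conclusion of Theorem~\ref{thm:main} holds.
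\end{lemma}

\begin{proof}
Let $\beta>\beta_c$, $\zeta=\zeta_\beta$ and $q=\qm(\beta)$. On the sphere $J_\zeta''(q)=(1-q)^{-2}$. On the hypercube $m(g(q))=1$ and $\Gamma(g(q))=q$, so $J_\zeta''(q)=1/\Gamma'(g(q))\le(1-q)^{-2}$. Since $f''(q)\le0$ and $q\ge q_c$,
\[
\beta^2\xi''(q_c)\,\big(1-\qm(\beta)\big)^2\le1\,.
\]
Here $\xi''(q_c)>0$: this is clear if $q_c>0$, and if $q_c=0$ it follows from $\kappa(0)<\infty$. Thus $\qm(\beta)\to1$ as $\beta\to\infty$.

The set $\{\beta\ge\beta_c:\zeta_\beta((q_1,1])=0\}$ is therefore bounded. It contains $\beta_c$, and it is closed by weak continuity of $\zeta_\beta$. Let $\beta_*$ be its maximum. Since $\qm$ never lies in $[q_1,q_2]$, we get $\qm(\beta_*)<q_1$, and $\qm(\beta)>q_2$ for $\beta>\beta_*$. Weak continuity also gives $\limsup_{\beta\downarrow\beta_*}\zeta_\beta([q_2,1])\le\zeta_{\beta_*}([q_2,1])=0$.
\end{proof}

\section{The Franz--Parisi potential and proof of Theorem~\ref{thm:main}}\label{sec:FP}

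The function $F(\beta,\cdot)$ is even and convex. If $\zeta$ is the Parisi measure at $(\beta,h)$, the smooth function $\mathsf P(\zeta;\cdot)$ touches it from above at $h$. Hence $F(\beta,\cdot)$ is differentiable, with
\begin{equation}\label{eq:mag}
\partial_hF(\beta,h)=h\,\phi(0)\quad\text{(sphere)}\,,\qquad\quad\partial_hF(\beta,h)=u(0,h)\quad\text{(hypercube)}\,.
\end{equation}
On the hypercube the next formula is \cite[Proposition 4.2]{AES25}. We recall why it holds in both geometries.

\begin{lemma}\label{lem:dual}
For $0<\beta<\beta_c$ and $q\in(0,1)$,
\begin{equation}\label{eq:dual}
F_\beta(q)=\beta^2\xi(q)+\inf_{h\in\R}\big\{F(\beta,h)-hq\big\}\,.
\end{equation}
Each one-sided derivative of $F_\beta$ at $q$ exists and equals $g(q)-h$ for some $h>0$ with $\partial_hF(\beta,h)=q$.
\end{lemma}

\begin{proof}
By the comparison with the planted model in \cite{AMS25} and \cite[Sections 2 and 4]{AES25},
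\[
F_\beta(q)-\beta^2\xi(q)=\lim_{\varepsilon\downarrow0}\lim_{N\to\infty}\frac1N\E\log\int\one\big\{|\langle\bs,\one\rangle/N-q|\le\varepsilon\big\}\,e^{\beta H_N(\bs)}\de\mu_0(\bs)\,.
\]
By Gaussian concentration, almost surely $\frac1N\log\int e^{h\langle\bs,\one\rangle}\de\mu_\beta\to F(\beta,h)-F(\beta)$ for all $h$. This limit is differentiable, so the G\"artner--Ellis theorem applies to $\langle\bs,\one\rangle/N$ under $\mu_\beta$. Using concentration again, it identifies the right side above with the infimum in \eqref{eq:dual}. That infimum is concave in $q$, and it is finite on $(-1,1)$ because $F(\beta,h)\ge F(0,h)$. Its superdifferential at $q$ is $\{-h:\partial_hF(\beta,h)=q\}$. Any such $h$ is positive when $q>0$.
\end{proof}

We now bound the field needed to produce a given magnetization. Inequality \eqref{eq:bayes} below expresses the optimality of the posterior mean in a Gaussian channel, an idea familiar from the analysis of message passing algorithms; see e.g.\ \cite{CMW20}.

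\begin{lemma}\label{lem:field}
Let $\beta,h>0$ and suppose that $q=\partial_hF(\beta,h)\in(0,1)$ satisfies \eqref{eq:slope} and $g(q)<J'(q)$. Then $h>g(q)$.
\end{lemma}

\begin{proof}
Let $\zeta$ be the Parisi measure at $(\beta,h)$, let $q_0=\min\supp(\zeta)$, and let $v=g(q_0)$. We first claim that $q_0>0$ and
\begin{equation}\label{eq:bayes}
q^2/q_0\le\psi(h^2/v)\,.
\end{equation}
On the sphere, the function \eqref{eq:opt-sph} has derivative $h^2>0$ at $0$, so $q_0>0$. Since $\phi$ is constant on $[0,q_0]$, stationarity at $q_0$ reads $h^2+v=q_0/\phi(0)^2$. With $q=h\phi(0)$ this gives equality in \eqref{eq:bayes}.

On the hypercube, $u(\tau,X_\tau)$ is a martingale with mean $q$, so $\Gamma\ge q^2$. Thus $D$ is strictly increasing on $[0,q^2]$, and $q_0>0$. Since $m=0$ on $[0,v)$, we have $X_v\sim N(h,v)$, and so $hX_v/v\sim N(h^2/v,h^2/v)$. By \eqref{eq:nishi} and the Cauchy--Schwarz inequality,
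\[
q^2=\big(\E\,u(v,X_v)\tanh(hX_v/v)\big)^2\le\Gamma(v)\,\psi(h^2/v)=q_0\,\psi(h^2/v)\,.
\]
This proves the claim. Now suppose that $h\le g(q)$.

\emph{Case 1: $q_0\ge q$.} We show that $q\le\psi(h)$, which is impossible because $h\le g(q)<\psi^{-1}(q)$. On the sphere, $q=h\phi(q_0)\le h(1-q)$, as required. On the hypercube, $v\ge g(q)\ge h$. Since $h>0$, an odd function which is nonnegative on $[0,\infty)$ has nonnegative mean under any law $N(h,s)$. Applied to $\tanh-\,u(v,\cdot)$, see \eqref{eq:tanh}, this gives $q\le\E\tanh(h+\sqrt vZ)$. Applied to $-\tanh''$, it shows that $\E\tanh(h+\sqrt sZ)$ is nonincreasing in $s$. Hence $q\le\E\tanh(h+\sqrt hZ)=\psi(h)$.

\emph{Case 2: $q_0<q$.} Let $\lambda=q/q_0>1$ and $\alpha=qJ''(q)/J'(q)$. By \eqref{eq:bayes} we have $\lambda q<1$ and $J'(\lambda q)\le h^2/v$. The power series $g$ has nonnegative coefficients, so $\log g(e^s)$ is convex, and its slope at $s=\log q$ is at most $\alpha$ by \eqref{eq:slope}. Hence $v=g(q/\lambda)\ge\lambda^{-\alpha}g(q)$. Using the convexity in Lemma~\ref{lem:psi} in the last step,
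\[
\frac{h^2}v\le\lambda^\alpha g(q)<\lambda^\alpha J'(q)\le J'(\lambda q)\,,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q$ be a nonzero point of $\supp(\zeta_\beta)$, for any $\beta$. It satisfies \eqref{eq:slope}, and \eqref{eq:dyn} gives $\beta_0^2\xi'(q)<J'(q)$. Apply Lemmas~\ref{lem:dual} and~\ref{lem:field} at inverse temperature $\beta_0$. They show that both one-sided derivatives of $F_{\beta_0}$ at $q$ are strictly negative, so $q\notin[q_1,q_2]$. This is the first assertion, and the second follows from Lemma~\ref{lem:jump}.
\end{proof}

\section{The comparison on the hypercube}\label{sec:compare}

It remains to prove Proposition~\ref{prop:compare} for Ising spins. In this section $h=0$. Until the final proof we assume that $\zeta$ has finite support and an atom at $0$, so that $m$ is a step function with values in $(0,1]$. Write
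\[
c=u_x\,,\qquad z=-\frac{c_x}{2c}\,,\qquad\rho=e^{m\Phi-V}\,,
\]
where $\rho(\tau,\cdot)$ is the density of $X_\tau$ and the last identity defines the even function $V(\tau,\cdot)$. The next lemma is due to Lopatto \cite[Propositions 3.1 and 4.1]{Lop26}. We include a proof by the same method for completeness.

\begin{lemma}\label{lem:shape}
For $\tau>0$ and $x\ge0$ we have $z_x\ge mc$, $\,V_{xx}\ge1/\tau$ and $V_{xxx}\le0$. Also $u(\tau,x)\to1$ as $x\to\infty$.
\end{lemma}

\begin{proof}
We use the maximum principle in the following form, for $x$ in $\R$ or $[0,\infty)$ and $t$ in a bounded interval. A bounded solution of $w_t=\frac12w_{xx}+b\,w_x+r\,w$, with $|b|\le C(1+|x|)$ and $|r|\le C$, is nonnegative if it is nonnegative on the parabolic boundary.

Consider a bounded interval on which $m$ is constant. Let $t$ be the time remaining until its right end, and let $\Phi_0,u_0$ be the data there. By the Cole--Hopf formula $u=\langle u_0\rangle$, where $\langle w\rangle$ is the mean of $w(x+\sqrt tZ)$ under the weight proportional to $e^{m\Phi_0(x+\sqrt tZ)}$. The normalized weight lies between $C^{-1}e^{-\sqrt t|Z|}$ and $Ce^{\sqrt t|Z|}$, and
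\[
\partial_x\langle w\rangle=\langle w'\rangle+m\langle wu_0\rangle-m\langle w\rangle\langle u_0\rangle\,.
\]
In particular $c\ge\langle u_0'\rangle$. Starting from $\tanh$, backward induction over the intervals gives $c\ge C^{-1}e^{-2|x|}$ and $|\partial_x^j(1-u)|\le C_j\min(1,e^{-2x})$ for all $j\ge0$. Hence $u\to1$ at $+\infty$, and $z$ and $z_x$ are bounded.

Let $\cL=\partial_t-\frac12\partial_x^2-mu\,\partial_x$, so that $\cL u=0$ and $\cL(w_x)=(\cL w)_x+mc\,w_x$. With $Q=z_x-mc=(z-mu)_x$ we find successively
\[
\cL c=mc^2\,,\qquad\cL\log c=mc+2z^2\,,\qquad\cL z=-2zQ\,,\qquad\cL Q=-2zQ_x+(mc-2z_x)Q\,.
\]
We have $Q=0$ where $m=1$, and $Q$ increases when a jump of $m$ is crossed backward in time. The maximum principle gives $Q\ge0$. In particular $z\ge0$ for $x\ge0$.

Between jumps of $m$, the process $X$ is the Doob transform of Brownian motion by $e^{m\Phi}$, so $e^{-V}$ solves the heat equation. At a jump $\tau_i>0$ of size $\Delta_i$, the function $V$ increases by $\Delta_i\Phi(\tau_i,\cdot)$. Therefore, with $b^\tau$ a Brownian bridge from $0$ to $0$ on $[0,\tau]$,
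\[
W(\tau,x):=V(\tau,x)-\frac{x^2}{2\tau}=\mathrm{const}(\tau)-\log\E\exp\Big(-\sum_{\tau_i\le\tau}\Delta_i\,\Phi\big(\tau_i,\,x\tau_i/\tau+b^\tau_{\tau_i}\big)\Big)\,.
\]
So all $x$-derivatives of $W$ of positive order are bounded. The function $w=-V_{xxx}$ vanishes before the first jump and on $\{x=0\}$. At each jump it increases by $2\Delta_icz$, which is nonnegative for $x\ge0$. Between jumps it solves $w_\tau=\frac12w_{xx}-V_xw_x-3V_{xx}w$. Thus $V_{xxx}\le0$ for $x\ge0$. Finally, $W_{xx}$ is nonincreasing on $[0,\infty)$ while $W_x$ is bounded, so $W_{xx}\ge0$.
\end{proof}

The next inequality is the core of the paper. It is an equality when $\zeta=\delta_0$.

\begin{lemma}\label{lem:rayleigh}
For every $\tau>0$,
\[
\frac{\tau\,\Gamma'(\tau)}{\Gamma(\tau)}\ge\cE\big(\psi^{-1}(\Gamma(\tau))\big)\,.
\]
\end{lemma}

\begin{proof}
Fix $\tau$ and drop it from the notation. Primes on functions of $x$ denote $x$-derivatives, and integrals are over $\R$. Every function of $x$ below is even or odd, and statements about signs and monotonicity refer to $x>0$. Set
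\[
\cR(w,p)=\frac{\int(w')^2p}{\int w^2p}\,,\qquad\text{so that}\qquad\frac{\Gamma'(\tau)}{\Gamma(\tau)}=\cR(u,\rho)\,.
\]
Integrating $z'\ge mc$ gives $z\ge mu\ge0$. Moreover
\[
(c+mu^2)'=2c\,(mu-z)\le0\,,\qquad(z^2+mc)'=2z\,(z'-mc)\ge0\,.
\]
Since $u\to1$ at $+\infty$ and $z(0)=0$, it follows that
\begin{equation}\label{eq:shape}
c\ge m(1-u^2)\,,\qquad\quad z'+z^2\ge mc+z^2\ge m\,c(0)\,.
\end{equation}

Write $\rho=Kk$, where $K=e^{m(\Phi-\Phi(0))}$ and $k$ is a constant multiple of $e^{-V}$. As $K>1$ away from $0$, we have $\int k<1$. Since $k$ has Gaussian decay, there is $a>0$ with $\int\cosh(ax)\,k(x)\,\de x=1$. Define
\[
\tilde K(x)=\cosh(ax)\,,\qquad\tu(x)=\tanh(ax)\,,\qquad\trho=\tilde Kk\,,\qquad\tilde\theta=\psi^{-1}\Big(\int\tu^2\trho\Big)\,.
\]
We will prove the chain of inequalities
\begin{equation}\label{eq:chain}
\tau\,\cR(u,\rho)\ \ge\ \tau\,\cR(u,\trho)\ \ge\ \tau\,\cR(\tu,\trho)\ \ge\ \cE(\tilde\theta)\ \ge\ \cE\big(\psi^{-1}(\Gamma(\tau))\big)\,.
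\end{equation}

\emph{Step 1: replacing the density.} Call a function on $(0,\infty)$ of type $(+,-)$ if it is nonnegative before some $x_0\in[0,\infty]$ and nonpositive after it. This property is preserved by integration from $0$ and by multiplication by positive functions. The Wronskian $A=K'\tilde K-K\tilde K'$ satisfies
\[
A(0)=0\,,\qquad A'=\big(m(c+mu^2)-a^2\big)K\tilde K\,,\qquad(K/\tilde K)'=A/\tilde K^2\,.
\]
Since $c+mu^2$ is nonincreasing, $A'$ is of type $(+,-)$. Hence so are $A$, $K/\tilde K-1$ and $\rho-\trho$. As $\rho$ and $\trho$ have the same mass, $\int w\rho\ge\int w\trho$ for every bounded even nonincreasing $w$. Taking $w=c^2$ and $w=-u^2$ gives the first inequality in \eqref{eq:chain}. We also obtain
\begin{equation}\label{eq:a}
a^2\le m\,c(0)\,,
\end{equation}
since otherwise $A'<0$ everywhere, and then $\rho<\trho$ away from $0$.

\emph{Step 2: comparing the magnetizations.} The function $\tilde z=-\tu''/(2\tu')=a\tu$ solves $\tilde z'+\tilde z^2=a^2$. By \eqref{eq:shape} and \eqref{eq:a},
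\[
(z-\tilde z)'+(z+\tilde z)(z-\tilde z)\ge0\,.
\]
Both functions vanish at $0$, so $z\ge\tilde z$. Equivalently, $u'/\tu'$ is nonincreasing. Thus $u$ is a concave function of $\tu\in[0,1]$ which fixes $0$ and $1$. Consequently $u\ge\tu$, and both $u/\tu$ and $(1-u)/(1-\tu)$ are nonincreasing. The last property says that $c/(1-u)\ge a(1+\tu)$. Together with \eqref{eq:shape} it gives
\[
-\big(\log[(1-u^2)K]\big)'=\frac{2uc}{1-u^2}-mu\ \ge\ \frac{uc}{1-u^2}\ \ge\ a(1+\tu)\frac u{1+u}\ \ge\ a\tu\,.
\]
Integrating, $(1-u^2)K\le\sech(ax)=(1-\tu^2)\tilde K$. Hence $\Gamma(\tau)=\int u^2\rho\ge\int\tu^2\trho=\psi(\tilde\theta)$. Since $\cE$ is nonincreasing by Lemma~\ref{lem:psi}, this proves the last inequality in \eqref{eq:chain}.

\emph{Step 3: replacing the magnetization.} Since $\tu'\trho=a\sech(ax)\,k$,
\[
U:=-\frac{(\tu'\trho)'}{\tu\,\trho}=a^2\sech^2(ax)+\frac{V'(x)}x\cdot\frac{2ax}{\sinh(2ax)}\,.
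\]
By Lemma~\ref{lem:shape}, $V'$ is increasing and concave with $V'(0)=0$, so $V'(x)/x$ is positive and nonincreasing. Thus $U$ is bounded and nonincreasing. Let $r=u/\tu$, a bounded smooth even function. We have $(u')^2=(r'\tu)^2+(r^2\tu)'\,\tu'$, so integration by parts gives
\[
\int(u')^2\trho\ge\int r^2\,U\,\tu^2\trho\,,\qquad\quad\int(\tu')^2\trho=\int U\,\tu^2\trho\,.
\]
Both $r^2$ and $U$ are nonincreasing in $|x|$. They are therefore nonnegatively correlated under the probability density proportional to $\tu^2\trho$. This yields $\int(u')^2\trho\ge\cR(\tu,\trho)\int u^2\trho$, which is the second inequality in \eqref{eq:chain}.

\emph{Step 4: replacing $k$ by a Gaussian.} Let $p(y)=\trho(y/a)/a$, a probability density proportional to $\cosh(y)\,e^{-V(y/a)}$. Because $V'(x)\ge x/\tau$, the ratio $p/\nu_{a^2\tau}$ is nonincreasing. Hence $\psi(\tilde\theta)=\int p\tanh^2\le\psi(a^2\tau)$, that is, $\tilde\theta\le a^2\tau$.

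We finish with a two-crossing argument in the style of \cite{KN63}. Because $V'(x)/x$ is nonincreasing, $\log(p/\nu_{\tilde\theta})$ is a convex function of $y^2$. So $\{y>0:p(y)<\nu_{\tilde\theta}(y)\}$ is an interval $(y_1,y_2)$ with $0\le y_1\le y_2\le\infty$. Let $S=\sech^2$, with $S(\infty)=0$. Then
\[
\big(S-S(y_1)\big)\big(S-S(y_2)\big)\big(p-\nu_{\tilde\theta}\big)\ge0\,.
\]
The two densities have the same mass and, by the choice of $\tilde\theta$, the same mean of $S$. Integrating and using \eqref{eq:psi} gives $\int S^2p\ge\psi'(\tilde\theta)$. Therefore
\[
\tau\,\cR(\tu,\trho)=\frac{a^2\tau\int S^2p}{\psi(\tilde\theta)}\ge\frac{\tilde\theta\,\psi'(\tilde\theta)}{\psi(\tilde\theta)}=\cE(\tilde\theta)\,,
\]
which is the remaining inequality in \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare} on the hypercube]
Let $\theta(\tau)=\psi^{-1}(\Gamma(\tau))$, so that $\omega(\Gamma(\tau))=\tau/\theta(\tau)$. The first assertion says that $\theta(\tau)/\tau$ is nondecreasing and at most $1$. Both properties pass to pointwise limits, so we may assume that $\zeta$ has finite support and an atom at $0$. We have
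\[
\frac{\tau\,\Gamma'(\tau)}{\Gamma(\tau)}=\cE(\theta(\tau))\,\frac{\tau\,\theta'(\tau)}{\theta(\tau)}\,.
\]
Lemma~\ref{lem:rayleigh} thus gives $\tau\theta'\ge\theta$, which is the monotonicity. Next, by \eqref{eq:tanh} and Lemma~\ref{lem:shape}, for $x\ge0$,
\[
\partial_x\log(\rho/\nu_\tau)=(mu-\tanh x)-(V_x-x/\tau)\le0\,.
\]
Hence $\Gamma(\tau)\le\int\rho\tanh^2\le\psi(\tau)$, that is, $\theta(\tau)\le\tau$.

Now let $\zeta$ be arbitrary and suppose that $\omega$ is constant near $0$. Then $\Gamma(\tau)=\psi(\lambda\tau)$ for some $\lambda>0$ and all small $\tau$. Put $c_0=u_x(0,0)>0$ and $m_0=\zeta(\{0\})$. Since $u_{xx}(0,0)=0$ and $m$ is right-continuous, \eqref{eq:gamma} gives
\[
\Gamma'(\tau)=c_0^2-2m_0c_0^3\,\tau+o(\tau)\,,\qquad\psi'(\tau)=1-2\tau+o(\tau)\,.
\]
Thus $\lambda=c_0^2$ and $\lambda^2=m_0c_0^3$, so $c_0=m_0$. On the other hand, by \eqref{eq:ito},
\[
c_0=\E\,u_x(T,X_T)+\int_0^Tm\,\Gamma'\,\de\tau\ge1-\Gamma(T)+m_0\,\Gamma(T)\,.
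\]
As $\Gamma(T)<1$, this forces $m_0=1$, that is, $\zeta=\delta_0$.
\end{proof}

\section{A delayed discontinuous transition on the hypercube}\label{sec:example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
By \eqref{eq:psi} we have $\psi'\le1-\psi$, so $J''(q)\ge1/(1-q)>1+q$ on $(0,1)$. Hence
\[
J(q)>\frac{q^2}2+\frac{q^3}6\ge\frac23\,\xi(q)\,,\qquad q\in(0,1)\,.
\]
Since $\kappa(0)=2/3$, Corollary~\ref{cor:first} gives $\beta_c^2=2/3$ and $q_c=0$.

Fix $\beta=\beta_0$. Jensen's inequality gives $F(\beta,h)\ge\log\cosh h\ge|h|-\log2$. By \eqref{eq:dual}, for every $p$,
\begin{equation}\label{eq:low}
\liminf_{s\uparrow1}F_\beta(s)\ge\beta^2-\log2\,.
\end{equation}
For an upper bound at a fixed $q\in(0,1)$ we use the trial measure $\delta_q$ and the inequality $\log\cosh x\le x-\log2+e^{-2x}$:
\[
F(\beta,h)\le\mathsf P(\delta_q;h)\le h-\log2+e^{2g(q)-2h}+\frac{\beta^2}2\big(1-\xi(q)-(1-q)\xi'(q)\big)\,.
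\]
As $p\to\infty$ we have $\xi(q)\to\frac34q^2$ and $g(q)\to\frac32\beta^2q\le1$, and the last bracket tends to $\frac14+\frac34(1-q)^2$. Therefore
\[
\limsup_{p\to\infty}F_\beta(q)\le\frac78\beta^2-\log2+\eta(q)\,,\qquad\eta(q)=\frac38\beta^2(1-q)^2+\inf_{h\ge0}\big\{h(1-q)+e^{2-2h}\big\}\,.
\]
Since $\eta(q)\to0$ as $q\uparrow1$, we may fix $q$ with $\eta(q)<\beta^2/8$. For all large $p$, \eqref{eq:low} then provides $s\in(q,1)$ with $F_\beta(s)>F_\beta(q)$.

By \eqref{eq:dual}, $F_\beta$ is the sum of a smooth function and a concave one. It thus has a positive derivative at some point of $(q,s)$, and it is strictly increasing on an interval immediately to the left of that point. So $\xi$ exhibits shattering at $\beta_0$. Theorem~\ref{thm:main} gives a discontinuous transition at some finite $\beta_*\ge\beta_c$, and $\beta_*\ne\beta_c$ because $q_c=0$.
\end{proof}

\end{document}
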